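# Sharp Bounds Between Node Size and Variable Importance in CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klusowski (2019) proved that the probability content of a side of a CART node is at most $\exp\{-\eta\,\mathrm{MDI}/4\}$. Here MDI is a conditional mean decrease in impurity, and $\eta\le1$ comes from an assumption limiting the dependence between predictors. We prove that, for every distribution, this content is at most $\delta^{-3.6}\,2^{-\mathrm{MDI}}$ at all depths, except on branches of total probability $\delta$. We find the optimal tail exponent and the optimal constant in every moment of order below one, and we show that the exceptional branches are unavoidable. The bound also applies to empirical splits. It has a converse: if the predictors have a density, then almost surely a side shrinks to a point exactly when its MDI diverges. For every analytic regression function and positive analytic density, the content is almost surely asymptotic to a positive multiple of $2^{-\mathrm{MDI}}$. Finally, we determine the exact worst-case balancedness of splits for polynomials and settle two questions of Klusowski about monomials and sinusoids.

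## 1. Introduction

A regression tree predicts by averaging responses over a box, so the sides of that box act as local bandwidths. Classification and Regression Trees (CART) [5] choose these sides indirectly, through greedy reductions in impurity. The same reductions are summed to give the mean decrease in impurity (MDI), a standard measure of variable importance.

The main theorem of Klusowski [10] links the two. For population splits, the $j$th side $I_j(\mathbf t)$ of a node $\mathbf t$ satisfies

$$\mathbb P[X_j\in I_j(\mathbf t)]\le\exp\Big\{-\frac\eta4\,\mathrm{MDI}(X_j;\mathbf t)\Big\},\tag{1}$$

where $\eta\in(0,1]$ measures how close the predictors are to independence. This leaves three questions.

- Does the exponential relationship survive arbitrary dependence and empirical splits?
- What is its true rate, and is there a matching lower bound?
- How fast does MDI grow along a branch?

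Later work has mostly controlled prediction error by other routes. Consistency holds for additive models [18, 11]. Global rates [8, 13] and spatially adaptive pointwise rates [22] hold under a sufficient impurity decrease (SID) condition. Other analyses control node geometry by imposing balanced splits [21] or regular shapes [1], although empirical CART need not be balanced [7]. Limits of the global MDI are studied in [17]. Precise descriptions of split counts are available for uniform predictors when the model is linear or splits are fixed at midpoints [2, 14, 19]. To our knowledge, (1) has remained the best bound on a side in terms of its importance.

We replace the exponent $\eta/4$ by $\log2$, with no distributional assumption. The price is an exceptional set of branches of arbitrarily small probability, and we prove that no improvement of the exponent is possible without one. We then show that $\log 2$ is the exact rate in every analytic model, without additivity, independence or SID.

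Throughout, $\mathbf X\in[0,1]^d$, $\mathbb EY^2<\infty$, and $f(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. The density of $\mathbf X$, when it exists, is $p_{\mathbf X}$. The *strong* variables, on which $f$ depends, form a set $\mathcal S$ of size $S$. Training data are $n$ independent copies of $(\mathbf X,Y)$.

## 2. Organization

Sections 3 to 5 fix notation and recall the splitting rule and the importance measure. Section 6 states the main results. Sections 7 to 9 apply them to forests, finite samples and classification. The main proofs are in Section 10, and the remaining ones are in the appendix.

## 3. Notation and definitions

Logarithms are natural, $|I|$ is the length of an interval, and $\|\cdot\|$ is the supremum norm. A *node* is a box $\mathbf t=\prod_jI_j(\mathbf t)$ with $P(\mathbf t)=\mathbb P[\mathbf X\in\mathbf t]>0$. Its sides $I_j(\mathbf t)$ are called *subnodes*.

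A split $(j,s)$ produces the daughters $\mathbf t_L=\{\mathbf x\in\mathbf t:x_j\le s\}$ and $\mathbf t_R=\mathbf t\setminus\mathbf t_L$, both required to have positive probability. A *tree* is obtained from $[0,1]^d$ by finitely or infinitely many recursive splits.

We write $\mathbf t_k$ for the node of depth $k$ containing $\mathbf X$, or for its terminal node if the branch ends sooner. The number of ancestors of $\mathbf t$ split along $X_j$ is $K_j(\mathbf t)$.

## 4. Preliminaries

For a split of $\mathbf t$, put $p=P(\mathbf t_L)/P(\mathbf t)$ and $q=1-p$. Let $m,m_L,m_R$ be the means of $Y$ in $\mathbf t,\mathbf t_L,\mathbf t_R$. The *decrease in impurity* and the *balancedness* are

$$\Delta(j,s;\mathbf t)=pq\,(m_L-m_R)^2,\qquad\lambda(j,s;\mathbf t)=4pq.$$

Set $\Delta_j^*(\mathbf t)=\sup_s\Delta(j,s;\mathbf t)$. *Population CART* maximizes $\Delta$ over $(j,s)$, breaks ties arbitrarily, and continues while the maximum is positive. Equivalently, it fits the least squares stump in each node. Hats denote quantities computed from the empirical distribution $P_n$.

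The *global balancedness* $\Lambda_j$ is the infimum of $\lambda(j,s^*;\mathbf t)$ over all nodes with $\Delta_j^*(\mathbf t)>0$ and all maximizers $s^*$ of $\Delta(j,\cdot\,;\mathbf t)$.

## 5. Partial dependence and variable importance

The conditional partial dependence function is $F_j(s;\mathbf t)=\mathbb E[Y\mid\mathbf X\in\mathbf t,\,X_j=s]$. The importance in (1) sums $w\Delta$ over the ancestors split along $X_j$, with weights

$$w=\big[(F_j(s^*;\mathbf t')-m)^2+\Delta(j,s^*;\mathbf t')\big]^{-1}.$$

By [10, Theorem 7], $w\Delta=\lambda$ when $\Delta>0$; that is, $w=4/(m_L-m_R)^2$. This form makes sense for any distribution and any split, so we adopt it.

**Definition 1.** The conditional importance of $X_j$ given $\mathbf t$ is

$$\mathrm{MDI}(X_j;\mathbf t)=\sum\frac{4\Delta}{(m_L-m_R)^2}=\sum\lambda\,\mathbf 1_{\{\Delta>0\}},$$

where the sums run over the ancestors of $\mathbf t$ split along $X_j$, and $0/0=0$.

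## 6. Summary of results

### 6.1 Distributional assumptions

The bound (1) was proved under the following assumption. We use it only for comparison.

**Assumption 1.** The conditional distribution function of each $X_j$ in each node is strictly increasing. For all $j$, all $\mathbf t$ and all half-lines $J$,

$$\mathbb P[X_j\in J\mid X_j\in I_j(\mathbf t)]\ge\eta\,\mathbb P[X_j\in J\mid\mathbf X\in\mathbf t].$$

The next assumption is used only to describe the growth of MDI.

**Assumption 2.** The functions $f$ and $p_{\mathbf X}$ are real analytic on a neighborhood of $[0,1]^d$, and $p_{\mathbf X}>0$.

### 6.2 Probability content of terminal subnodes

Put $\alpha_0=1-1/\log4=0.2786\ldots$, so that $1/\alpha_0<3.6$. For $\alpha\in(0,1)$, define

$$\psi(\alpha)=\inf_{0<p<1}\frac{-\log\big[(p^r+q^r)^{1/r}\big]}{4pq},\qquad r=\frac1{1-\alpha},\quad q=1-p.$$

In our main theorem, taking $\mu$ to be the law of $X_j$ gives the left side of (1). Taking Lebesgue measure gives the side length.

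**Theorem 1.** *Consider any distribution of $(\mathbf X,Y)$, any tree, any $j$, and any probability measure $\mu$ on $[0,1]$.*

*(a) For $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathbf X$,*

$$\mu(I_j(\mathbf t_k))\le\delta^{-1/\alpha_0}\,2^{-\mathrm{MDI}(X_j;\mathbf t_k)}\quad\text{for all }k.\tag{2}$$

*(b) For all $\alpha\in(0,1)$ and all $k$,*

$$\mathbb E\Big[\mu(I_j(\mathbf t_k))^\alpha\exp\{\psi(\alpha)\,\mathrm{MDI}(X_j;\mathbf t_k)\}\Big]\le1.\tag{3}$$

*Here $\psi(\alpha)=\alpha\log2$ for $\alpha\le\alpha_0$, and $\psi(\alpha)=1/4$ for $\alpha\ge1/2$.*

*(c) If $\log p_{\mathbf X}$ is $L$-Lipschitz in $x_j$, then every node of the tree satisfies*

$$\mathbb P[X_j\in I_j(\mathbf t)]\le e^{2L}\exp\{-\mathrm{MDI}(X_j;\mathbf t)/4\}.$$

Even for independent predictors, (2) improves the exponent in (1) by the factor $4\log2\approx2.77$. Since Theorem 1 holds for arbitrary trees, one might expect greedy trees to admit better exponents. They do not.

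**Theorem 2.** *Let $d=2$ and $j=1$, and let $\mu$ be the law of $X_1$. Restrict attention to population CART, polynomial $f$, and predictors with a density.*

*(a) The base $2$ in (2) cannot be increased, whatever function of $\delta$ is used as prefactor.*

*(b) If $\psi(\alpha)$ is replaced by any $c>\psi(\alpha)$, the expectation in (3) is unbounded over models and depths. The prefactor in (2) cannot be replaced by $C\delta^{-1/\alpha'}$ with $\alpha'>\alpha_0$.*

*(c) For each $\eta\in(0,1)$ and $c>\eta/4$, there is a density satisfying Assumption 1 for which $\mu(I_1(\mathbf t))e^{c\,\mathrm{MDI}(X_1;\mathbf t)}$ is unbounded over $f$ and the nodes of its tree.*

Thus $\eta/4$ is the correct exponent for the worst node, and exceptional branches must be allowed in order to improve it.

We next give a converse. Let $W_j(\mathbf t)$ be the product, over the ancestors split along $X_j$, of the proportion ($p$ or $q$) of the daughter containing $\mathbf t$.

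**Theorem 3.** *Suppose $\mathbf X$ has a density and every split of the tree has $\Delta>0$. Let $\mu$ be Lebesgue measure or the law of $X_j$. Almost surely, $\mu(I_j(\mathbf t_k))/W_j(\mathbf t_k)$ has a limit in $(0,\infty)$, and*

$$\mu(I_j(\mathbf t_k))\to0\iff\mathrm{MDI}(X_j;\mathbf t_k)\to\infty.$$

### 6.3 Lower bounds on MDI

Theorem 2 of [10] gives $\Lambda_j>0$ for independent predictors. It requires that, at each $x_j$, some derivative of $f$ in $x_j$ be nonzero for all values of the other coordinates. This excludes, for instance, $f(\mathbf x)=x_1x_2$. That theorem allows functions that are not analytic. For analytic models, we remove both restrictions.

**Theorem 4.** *Under Assumption 2, there is $\Lambda>0$, depending on $f$ and $p_{\mathbf X}$, such that every split of every node satisfies*

$$\lambda(j,s;\mathbf t)\,\Delta_j^*(\mathbf t)\ge\Lambda\,\Delta(j,s;\mathbf t).\tag{4}$$

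*In particular, $\Lambda_j\ge\Lambda$. If all splits have $\Delta>0$ and are optimal along the selected variable, then $\mathrm{MDI}(X_j;\mathbf t)\ge\Lambda K_j(\mathbf t)$, however the variables are selected.*

Along almost every branch, the growth can be determined exactly.

**Theorem 5.** *Grow population CART under Assumption 2, and let $\mu$ be Lebesgue measure or the law of $X_j$. Let $A$ be the set of variables selected infinitely often on the branch of $\mathbf X$. The following hold almost surely, with constants depending on $\mathbf X$.*

*(a) For every $j$, $K_j(\mathbf t_k)-\mathrm{MDI}(X_j;\mathbf t_k)$ is bounded, and*

$$\mu(I_j(\mathbf t_k))\,2^{\mathrm{MDI}(X_j;\mathbf t_k)}\ \text{ has a limit in }(0,\infty).$$

*(b) For $j\in A$, $\mathrm{MDI}(X_j;\mathbf t_k)=k/\#A+O(1)$.*

*(c) If the variance of $f$ within $\mathbf t_k$ tends to zero, then $A=\mathcal S$ and*

$$\limsup_{k\to\infty}\frac{|I_i(\mathbf t_k)|\,|\partial_if(\mathbf X)|}{|I_j(\mathbf t_k)|\,|\partial_jf(\mathbf X)|}\le2\qquad(i,j\in\mathcal S).$$

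*This variance does tend to zero if $f$ is additive, or if the SID condition $\mathrm{Var}(f\mid\mathbf t)\le C\max_j\Delta_j^*(\mathbf t)$ holds for all nodes.*

In case (c), weak variables are selected only finitely often, even when they are correlated with strong ones. Each strong side has order $2^{-k/S}$. Up to a factor of two, it is inversely proportional to the local slope, which makes precise the adaptivity discussed in [12, 10].

### 6.4 Examples

The constant in Theorem 4 is not explicit. For uniformly distributed $\mathbf X$, which we assume in this subsection, sharp values are available.

**Theorem 6.** *If $f$ is a polynomial of degree at most $M\ge1$ in $x_j$, with arbitrary interactions, then*

$$\Lambda_j\ge\sin^2\frac{\pi}{2M}.$$

*For every $M$, some such polynomial attains equality.*

In the next two examples, $f$ is additive and $\beta\ne0$.

**Example 1.** If the $j$th component is $\beta(x_j-a)^M$ with $a\in\mathbb R$, then $\Lambda_j\ge1/(6M)$. For $a=0$, also $\Lambda_j\le16/M$.

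**Example 2.** If the $j$th component is $\beta\sin(2\pi Mx_j)$ with $M$ a positive integer, then $c/M\le\Lambda_j\le2/M$ for a universal $c>0$.

The lower bounds in [10] have order $M^{-4/3}$ for monomials and sinusoids, and $4^{-M/3}M^{-4/3}$ for shifted monomials. The order $1/M$ is suggested there for monomials and left as an open question for sinusoids.

## 7. Application to random forests

Consider a forest whose partitions are built from randomness $\Theta$ independent of the training data, for example by population splits with random feature selection. Each tree has at most $N$ terminal nodes and predicts the sample mean in each, or zero in an empty node. Let $\widehat Y$ be the average over $\Theta$, and let $\mathbf t$ be the terminal node of $\mathbf X$.

**Theorem 7.** *Suppose $|Y|\le1$ and $|f(\mathbf x)-f(\mathbf x')|\le\sum_{j\in\mathcal S}L_j|x_j-x_j'|$. For any distribution of $\mathbf X$ and any $z\ge0$,*

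$$\mathbb E\big(\widehat Y(\mathbf X)-f(\mathbf X)\big)^2\le S\sum_{j\in\mathcal S}L_j^2\Big(e^{-z/4}+\mathbb P_{\mathbf X,\Theta}[\mathrm{MDI}(X_j;\mathbf t)<z]\Big)+\frac{3N}n.$$

For these models, this quantifies the consistency theorem [10, Theorem 4]. It also needs the importance to diverge only in probability, rather than uniformly over terminal nodes.

## 8. Finite sample analysis

Theorem 1 applies to the empirical distribution, so empirical splits need not be close to population splits.

**Theorem 8.** *Consider any data-dependent tree with at most $N$ terminal nodes, each containing an observation, and any probability measure $\mu$ on $[0,1]$. For $z\ge1$, let $E_{j,z}$ be the union of the terminal nodes with*

$$\mu(I_j(\mathbf t))>z\,2^{-\widehat{\mathrm{MDI}}(X_j;\mathbf t)}.$$

*For every sample, $P_n(E_{j,z})\le z^{-\alpha_0}$. With probability at least $1-\delta$ over the sample, for all $j$ and $z$,*

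$$P(E_{j,z})\le2z^{-\alpha_0}+\frac{4\{N\log(24dn)+\log(4/\delta)\}}n.$$

**Remark 1.** Theorem 4 also transfers to empirical splits. Suppose the conditional sub-Gaussian norm of $Y$ is at most $\sigma$. Xu, Cai and Tan [22, Section 2.6] show that, with probability at least $1-\delta$, all splits of all boxes satisfy

$$\Big|\sqrt{P_n(\mathbf t)\widehat\Delta}-\sqrt{P(\mathbf t)\Delta}\Big|\le\epsilon_n:=C\sigma\sqrt{\{d\log(nd)+\log(1/\delta)\}/n},$$

with $C$ universal. Let empirical CART accept a split only if $P_n(\mathbf t)\widehat\Delta\ge9\epsilon_n^2$. On the event above, an accepted split has $\sqrt{P\Delta}\ge2\epsilon_n$ and $\sqrt{P\Delta_j^*}\le\sqrt{P\Delta}+2\epsilon_n$. Hence $\Delta\ge\Delta_j^*/4$. Under Assumption 2, (4) then gives $\lambda\ge\Lambda/4$ at every split of the fitted tree.

## 9. Extension to classification trees

For $Y\in\{-1,+1\}$, variance impurity is Gini impurity, so the bounds above apply unchanged. Logistic regression with a positive analytic density satisfies Assumption 2.

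Here the weights $4/(m_L-m_R)^2$ are at least one. In a finite tree $T$, the mean of $\mathrm{MDI}(X_j;\mathbf t)$ over the terminal node of $\mathbf X$ is therefore at least the usual importance $\mathrm{MDI}(X_j;T)=\sum P(\mathbf t')\Delta$, summed over the splits along $X_j$. Jensen's inequality in (3), with $\alpha=\alpha_0$, gives

$$\exp\{\mathbb E\log\mu(I_j(\mathbf t))\}\le2^{-\mathrm{MDI}(X_j;T)}.$$

## 10. Proofs and additional results

### 10.1 Subnode content

The first lemma extends the bound $-p\log p-q\log q\ge4pq\log2$ (see [20]) to Rényi entropies. All lemmas are proved in the appendix.

**Lemma 1.** *We have $\psi(\alpha)\le\alpha\log2$, with equality if and only if $\alpha\le\alpha_0$. For $\alpha\ge1/2$, $\psi(\alpha)=1/4$.*

The Hölder step below is the one in Campbell's coding theorem [6]. Its endpoint $\alpha=1$ corresponds to the hyperplane-crossing argument of [16, Lemma 2] and [10, Theorem 4]. The exponent $\log2$ appears only for small $\alpha$.

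**Proof of Theorem 1.** Let $Z_k$ be the variable inside the expectation in (3), so that $Z_0=1$. It changes only at splits along $X_j$, and it remains zero once it vanishes.

Suppose such a split divides the $\mu$-mass of the subnode in proportions $u$ and $1-u$. Given $\mathbf t_k$, the point $\mathbf X$ enters the daughters with probabilities $p$ and $q$. Whatever the value of $u$, Hölder's inequality gives

$$pu^\alpha+q(1-u)^\alpha\le(p^r+q^r)^{1/r}\le e^{-4pq\,\psi(\alpha)}.\tag{5}$$

The importance increases by at most $4pq$, so $(Z_k)$ is a nonnegative supermartingale. With Lemma 1, this proves (b). The maximal inequality $\mathbb P[\sup_kZ_k\ge1/\delta]\le\delta$, applied with $\alpha=\alpha_0$, proves (a).

For (c), the density of $X_j$ within a node is proportional to a function $v$ whose logarithm is $L$-Lipschitz. The average of $v$ over $[a,b]$ is $\int_0^1v(a+x(b-a))\,dx$. Moving one endpoint by $h$ changes this average by a factor of at most $e^{Lh}$. So a daughter's length proportion is at most $e^{Lh}$ times its probability proportion, where $h$ is the length removed.

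The removed lengths sum to at most one along a branch, whence $|I_j(\mathbf t)|\le e^LW_j(\mathbf t)$. Since $\max(p,q)\le e^{-pq}$, we have $W_j(\mathbf t)\le e^{-\mathrm{MDI}(X_j;\mathbf t)/4}$. Finally, the marginal density of $X_j$ has an $L$-Lipschitz logarithm and integrates to one, so it is at most $e^L$. ∎

For optimality, we use the fact that greedy splitting can imitate any finite tree.

**Lemma 2.** *Let $p_{\mathbf X}$ be bounded and positive almost everywhere, and let $T$ be a finite tree. There are polynomials $f_i$ such that, for large $i$, population CART for $f_i$ selects the same variables as $T$ at the corresponding nodes. Its split points converge to those of $T$.*

Node probabilities, subnode contents and balancedness are continuous in the split points. It therefore suffices to construct finite trees, counting $\lambda$ at every split along $X_1$.

**Proof of Theorem 2.** (a) For uniform $\mathbf X$ and $f(\mathbf x)=x_1$, all splits are at midpoints. Hence $\mu(I_1(\mathbf t_k))=2^{-k}$ and $\mathrm{MDI}(X_1;\mathbf t_k)=k$.

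(b) Choose $p$ with $\theta=e^{4cpq}(p^r+q^r)^{1/r}>1$. Put $u=p^r/(p^r+q^r)$, which gives equality in the first inequality of (5). Subdivide $[0,1]$ recursively to depth $K$ in length proportions $u,1-u$. Let $\nu$ assign the corresponding mass proportions $p,q$ and be uniform within the final intervals.

Take $X_2$ uniform. Let $X_1$ have law $\nu$ when $X_2\le1/2$, and be uniform otherwise. Then $\mu(I)\ge|I|/2$. Split $X_2$ at $1/2$ and follow the subdivision in the lower half. At depth $K+1$, the expectation is at least $2^{-1-\alpha}\theta^K$, which is unbounded.

A prefactor $C\delta^{-1/\alpha'}$ would uniformly bound the moment of $\mu(I_1)2^{\mathrm{MDI}}$ of any order $\alpha$ with $\alpha_0<\alpha<\min(\alpha',1)$. This is impossible, since $\alpha\log2>\psi(\alpha)$ by Lemma 1.

(c) Choose $0<\tau<1-\eta$ with $4c(1-\tau)>\eta$, and define $\gamma>0$ by $1+\gamma=(1-\tau)/\eta$. Let

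$$p_{\mathbf X}(\mathbf x)\propto\min\{1,\max(x_1,x_2)/\tau\}^\gamma.$$

Before normalization, each marginal density lies in $[1-\tau,1]$. For intervals $J\subset I$, this gives

$$\mathbb P[X_j\in J\mid X_j\in I]\ge(1-\tau)|J|/|I|.$$

In a node with side $I=[a,b]$, the density of $X_j$ is proportional to a nondecreasing function $v$. It satisfies $v(a+x(b-a))\ge v(xb)\ge x^\gamma v(b)$ for $x\in[0,1]$. Its average is thus at least $v(b)/(1+\gamma)$, and

$$\mathbb P[X_j\in J\mid\mathbf X\in\mathbf t]\le(1+\gamma)|J|/|I|.$$

So Assumption 1 holds.

Fix $\rho\in(0,1)$. Split $X_2$ at $y$, and then $X_1$ at $\tau,\tau\rho,\dots,\tau\rho^K$, always keeping the left daughter. The final subnode has content at least $(1-\tau)\tau\rho^K$. As $y\downarrow0$, the left proportions of the last $K$ splits tend to $\rho^{1+\gamma}$. The supremum in question is therefore at least

$$(1-\tau)\tau\Big(\rho\exp\{4c\rho^{1+\gamma}(1-\rho^{1+\gamma})\}\Big)^K.$$

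Since $4c(1+\gamma)>1$, the base exceeds one for $\rho$ close to one. Let $K\to\infty$. ∎

**Proof of Theorem 3.** Let $\mu_1,\dots,\mu_d$ be either all Lebesgue measure or the marginal laws, and put $Q=\bigotimes_i\mu_i$. In both cases $P\ll Q$.

Each $U_{i,k}=\mu_i(I_i(\mathbf t_k))/W_i(\mathbf t_k)$ is a nonnegative martingale, because $p\cdot\frac up+q\cdot\frac{1-u}q=1$. So each has a finite limit almost surely. Moreover,

$$\prod_{i=1}^dU_{i,k}=\frac{Q(\mathbf t_k)}{P(\mathbf t_k)}.$$

The reciprocal of this ratio is a nonnegative martingale under $Q$. It has a finite limit $Q$-almost surely, and hence $P$-almost surely. The product therefore has a positive limit, and so does every factor.

If the importance diverges, then $\mu(I_j(\mathbf t_k))\to0$ almost surely by (2). If it stays bounded, then $\sum\min(p,q)\le\sum\lambda/2<\infty$ over the splits along $X_j$ on the branch. By Lévy's conditional Borel–Cantelli lemma, $\mathbf X$ enters the smaller daughter at only finitely many of them. All other factors of $W_j$ equal $1-\min(p,q)$. Thus $W_j(\mathbf t_k)$ has a positive limit, and so does $\mu(I_j(\mathbf t_k))$. ∎

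### 10.2 Lower bounds on the node balancedness

Fix a node whose $j$th side has endpoints $a<b$, and write $s=a+x(b-a)$. Let $v(s)$ and $g(s)$ be the Lebesgue averages of $p_{\mathbf X}$ and $(f-m)p_{\mathbf X}$ over the other sides, at $x_j=s$. Put

$$h(x)=g(s),\qquad H(x)=\int_0^xh,\qquad V=\int_0^1v(s)\,dx.$$

Then $H(0)=H(1)=0$ and $H(x)/V=pq(m_L-m_R)$. Hence

$$\Delta(j,s;\mathbf t)=\frac{H(x)^2}{V^2pq}.\tag{6}$$

**Lemma 3.** *For each integer $R\ge1$ and each $C>0$, there is $C_1$ with the following property. If $h\in C^R[0,1]$ and $|h^{(R)}|\le C\sum_{i=0}^{R-1}|h^{(i)}|$ pointwise, then $\|h\|\le C_1\|H\|$, where $H(x)=\int_0^xh$.*

This is a reverse inequality of the kind used in [13]. To apply it uniformly over nodes, we use the fact that the ring of real analytic germs at a point is Noetherian. This is a standard device for analytic families; see [15].

**Proof of Theorem 4.** Write

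$$g(s)=\int_{[0,1]^{d-1}}\big((f-m)p_{\mathbf X}\big)\big(s,(a_i+z_i(b_i-a_i))_{i\ne j}\big)\,d\mathbf z.$$

Regard $m$ as a free parameter with $|m|\le\|f\|$. Then $g$ is jointly analytic in $s$, $m$ and the endpoints $a_i,b_i\in[0,1]$, on a neighborhood of this compact set.

At each point of the set, the ideals of germs generated by $g,\partial_sg,\dots,\partial_s^ig$ stabilize as $i$ grows. So, locally, some derivative is a combination of lower derivatives with analytic coefficients. Differentiating gives such a relation for every higher derivative as well. A finite cover yields $R$ and $C$, independent of the node, with

$$|g^{(R)}|\le C\sum_{i=0}^{R-1}|g^{(i)}|.$$

Since $b-a\le1$, the function $h$ satisfies the same inequality. Lemma 3 gives $\|h\|\le C_1\|H\|$.

Let $\kappa=\max p_{\mathbf X}/\min p_{\mathbf X}$. Then

$$|H(x)|\le\|h\|\min(x,1-x)\le\kappa\|h\|\min(p,q)\le2\kappa C_1pq\,\|H\|.$$

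By (6), $\Delta\le\kappa^2C_1^2\lambda\|H\|^2/V^2$. Also by (6), $\Delta_j^*\ge4\|H\|^2/V^2$. This proves (4) with $\Lambda=4/(\kappa C_1)^2$, where $C_1$ is maximized over $j$. ∎

**Proof of Theorem 5.** If the branch is finite, (a) and (b) are immediate. In that case, zero variance in the terminal node forces $f$ to be constant, so $A=\mathcal S=\emptyset$ in (c). Assume now that the branch of $\mathbf x$ is infinite.

*Step 1: the limiting node.* By Theorem 4, every split removes at least the fraction $\Lambda/(4\kappa)$ of the selected side. So each side indexed by $A$ shrinks geometrically in its number of splits. The remaining sides eventually form a fixed box $B$.

For $\mathbf z\in[0,1]^A$, let $p_B(\mathbf z)=\int_Bp_{\mathbf X}(\mathbf z,\mathbf y)\,d\mathbf y$. Let $f_B(\mathbf z)$ and $\sigma_B^2(\mathbf z)$ be the mean and variance of $f(\mathbf z,\cdot)$ under the density $p_{\mathbf X}(\mathbf z,\cdot)/p_B(\mathbf z)$ on $B$. If $A$ contains every variable, these three functions are $p_{\mathbf X}$, $f$ and $0$.

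All three are analytic. The tree supplies only countably many pairs $(A,B)$, and a nonzero analytic function has a null zero set. After discarding a null set of $\mathbf x$, each of $\sigma_B^2$ and $\partial_jf_B$ therefore vanishes at $\mathbf x_A$ only if it vanishes identically. Put

$$c_j=|\partial_jf_B(\mathbf x_A)|,\qquad A'=\{j\in A:c_j>0\},\qquad\ell_j=|I_j(\mathbf t_k)|.$$

*Step 2: variables in $A'$.* We have $F_j=m+g/v$. This is smooth in $s$ and the endpoints, including degenerate sides. Hence $F_j''$ is uniformly bounded, and $F_j'\to\partial_jf_B(\mathbf x_A)$ uniformly on $I_j(\mathbf t_k)$.

The density of $X_j$ in the node, rescaled to $[0,1]$, is $1+O(\ell_j)$. Let $a$ be the left endpoint of the side. For $j\in A'$, Taylor's theorem gives

$$m_R-m_L=\tfrac12\ell_jF_j'(a)(1+O(\ell_j))$$

uniformly in $s$. Consequently

$$\Delta(j,s;\mathbf t_k)=\tfrac1{16}\,\lambda\,\ell_j^2F_j'(a)^2\,(1+O(\ell_j)).$$

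Comparing an optimal split with the median split shows that

$$\lambda(j,s^*;\mathbf t_k)=1-O(\ell_j),\qquad\Delta_j^*(\mathbf t_k)=\tfrac1{16}(c_j\ell_j)^2(1+o(1)).\tag{7}$$

The length proportions of an optimal split are thus $1/2+O(\sqrt{\ell_j})$.

*Step 3: $A'=A$.* Suppose $j\in A\setminus A'$. The function $f_B$ depends only on the variables in $A'$. For large $k$, $F_j(s;\mathbf t_k)$ is an average of $f_B$ over the other sides indexed by $A$, with weights proportional to $p_B(s,\cdot)$.

If $A'$ is empty, then $F_j$ is constant and $X_j$ cannot be selected. Otherwise put $\ell=\max_{i\in A'}\ell_i$. The oscillation of $f_B$ over the node is $O(\ell)$, and the normalized weights are $1+o(1)$ uniformly in $s$. So $F_j$ has oscillation $o(\ell)$, and $\Delta_j^*=o(\ell^2)$. By (7), $X_j$ is eventually never selected. Both cases contradict $j\in A$.

*Step 4: proof of (a).* For $j\notin A$ there is nothing to prove. For $j\in A$, the errors $O(\ell_j)$ and $O(\sqrt{\ell_j})$ are summable over the splits along $X_j$, by Step 1. Thus $K_j-\mathrm{MDI}=\sum(1-\lambda)$ converges, and $\ell_j2^{K_j}$ has a limit in $(0,\infty)$. The marginal density is continuous and positive, so (a) follows for both choices of $\mu$.

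*Step 5: proof of (b).* Put $y_j(k)=c_j|I_j(\mathbf t_k)|$ for $j\in A$. Let $k'<k$ be the last depth at which $X_j$ was selected, so that $k'\to\infty$ with $k$. By (7), greedy selection, and the monotonicity of side lengths,

$$y_j(k)=(\tfrac12+o(1))\,y_j(k')\ge(\tfrac12-o(1))\max_{i\in A}y_i(k')\ge(\tfrac12-o(1))\max_{i\in A}y_i(k).\tag{8}$$

With Step 4, this gives $K_i-K_j=O(1)$ for $i,j\in A$. Since $\sum_{j\in A}K_j=k-O(1)$, (b) follows.

*Step 6: proof of (c).* The variance of $f$ in $\mathbf t_k$ tends to $\sigma_B^2(\mathbf x_A)$. If this is zero, then $\sigma_B^2\equiv0$. By analyticity, $f$ then depends on no variable outside $A$. Hence $f_B=f$ and $A=A'=\mathcal S$, and (8) gives the ratio bound.

Finally, $\max_j\Delta_j^*(\mathbf t_k)\to0$. On an infinite branch this follows from (7) for the selected variable, and at a terminal node the maximum is zero. This settles the SID case. For $f=\sum_jf_j(x_j)$, we use the population form of an inequality in [11]:

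$$\mathrm{Var}(f\mid\mathbf t)=\sum_j\int_{I_j(\mathbf t)}f_j'(s)\,\mathrm{Cov}(f,\mathbf 1_{\{X_j>s\}}\mid\mathbf t)\,ds\le\frac12\sum_j\|f_j'\|\sqrt{\Delta_j^*(\mathbf t)}.\qquad∎$$

**Proof of Theorem 6.** For uniform predictors, $V=1$ and $p=x$ in (6). The polynomial $H$ has degree at most $M+1$ and vanishes at $0$ and $1$. So $H=x(1-x)Q$ with $\deg Q\le M-1$. Substituting $x=(1-\cos\theta)/2$ gives

$$\lambda=\sin^2\theta,\qquad\Delta=G(\theta)^2,\qquad G(\theta)=\tfrac12\sin\theta\;Q\Big(\frac{1-\cos\theta}2\Big).$$

Here $G$ is an odd real trigonometric polynomial of degree at most $M$. An optimal split therefore corresponds to a point $\theta^*\in(0,\pi)$ with $|G(\theta^*)|=\|G\|$.

The Bernstein–Szegő inequality [3, Section 5.1] states that $G'^2+M^2G^2\le M^2\|G\|^2$. Hence $\arcsin(G/\|G\|)$ is $M$-Lipschitz, and $\theta^*$ is at distance at least $\pi/(2M)$ from every zero of $G$. This is M. Riesz's lemma. Since $G(0)=G(\pi)=0$, the bound follows.

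For equality, choose $Q$ so that $G(\theta)=\sin M\theta$, and put $f(\mathbf x)=H'(x_j)$. At the root, $\theta=\pi/(2M)$ is a maximizer. ∎

## Appendix: Supplemental material

### A. Proofs of the lemmas and of Theorems 7 and 8

**Proof of Lemma 1.** Taking $p=1/2$ gives $\psi(\alpha)\le\alpha\log2$. With $p=(1+x)/2$, equality holds exactly when

$$\tfrac12\{(1+x)^r+(1-x)^r\}\le\exp\{(r-1)(\log2)x^2\}\qquad(0\le x\le1).\tag{9}$$

Comparing coefficients of $x^2$ shows that (9) requires $r\le\log4$, that is, $\alpha\le\alpha_0$.

Let $r=\log4\in(1,2)$. The two sides of (9) are $\sum_ia_ix^{2i}$ and $\sum_ib_ix^{2i}$, where $a_i=\binom r{2i}>0$ and $b_i=a_1^i/i!$. Both series sum to $2^{r-1}$ at $x=1$. The ratios $c_i=a_i/b_i$ satisfy $c_0=c_1=1$, and for $i\ge1$,

$$\frac{c_{i+1}}{c_i}=\frac{2i-r}{2a_1}\Big(1-\frac r{2i+1}\Big).$$

This increases to infinity. So there is $i_0$ such that $a_i\le b_i$ for $i<i_0$ and $a_i>b_i$ for $i\ge i_0$. Therefore

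$$\sum_i(a_i-b_i)x^{2i}\le x^{2i_0}\sum_i(a_i-b_i)=0,$$

which is (9).

In general, $\psi(\alpha)/\alpha$ is the infimum of the Rényi entropy $\log(p^r+q^r)/(1-r)$ divided by $4pq$. Rényi entropy is nonincreasing in $r$, so equality extends to all $\alpha<\alpha_0$.

For $r\ge2$, we have $q\le(p^r+q^r)^{1/r}\le\sqrt{1-2pq}\le e^{-pq}$. The upper bound gives $\psi\ge1/4$. The lower bound, with $p\downarrow0$, gives $\psi\le1/4$. ∎

**Proof of Lemma 2.** Put $f=\sum\epsilon^{\mathrm{depth}(\mathbf t)}\mathbf 1_{\mathbf t_L}$, summed over the internal nodes of $T$. On any such node, an affine transformation turns $f$ into $\mathbf 1_{\mathbf t_L}+e$, where $0\le e\le\epsilon'=\epsilon/(1-\epsilon)$. Choose $\epsilon$ so small that $\epsilon'<1/4$ and $\min(p,q)(1/4-\epsilon')^2>\epsilon'^2$ at every internal node.

The stump $\mathbf 1_{\mathbf t_L}$ has mean squared error at most $\epsilon'^2$. An optimal stump must therefore take one value within $1/4$ of $0$ and the other within $1/4$ of $1$. The first value is strictly closer to $f$ on $\mathbf t_R$, and the second is strictly closer on $\mathbf t_L$. Hence the split of $T$ is the unique optimal split, and it has $\Delta>0$.

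Choose polynomials $f_i\to f$ in $L^2(P)$. The quantity $\sqrt{P(\mathbf t)\Delta(j,s;\mathbf t)}$ is the norm of an orthogonal projection of the regression function. It therefore converges uniformly in $(j,s,\mathbf t)$. For the bounded function $f$, it is continuous in $s$ and the endpoints of $\mathbf t$, with value zero at degenerate splits. Uniqueness of the maximizers and induction on depth complete the proof. ∎

**Proof of Lemma 3.** Otherwise there are such functions $h_l$ with $\sum_{i<R}\|h_l^{(i)}\|=1$ and $\|H_l\|\to0$. Their $R$th derivatives are bounded by $C$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^{R-1}$. The limit is nonzero and has primitive identically zero, a contradiction. ∎

**Proof of Theorem 7.** By Jensen's inequality, it suffices to bound the risk of one tree, averaged over $\Theta$. This risk is the sum of the approximation and estimation errors.

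The approximation error is at most $S\sum_jL_j^2\,\mathbb E|I_j(\mathbf t)|^2$. We have

$$|I_j|^2\le e^{-z/4}\,|I_j|^{1/2}e^{\mathrm{MDI}/4}+\mathbf 1_{\{\mathrm{MDI}<z\}},$$

so (3) with $\alpha=1/2$ gives the first term.

The count $n_{\mathbf t}$ in a terminal node is binomial. It satisfies $\mathbb E[\mathbf 1_{\{n_{\mathbf t}>0\}}/n_{\mathbf t}]\le2/(nP(\mathbf t))$ and $\mathbb P[n_{\mathbf t}=0]\le1/(nP(\mathbf t))$. Each terminal node thus contributes at most $3/n$ to the estimation error. ∎

**Proof of Theorem 8.** For a fixed sample, the first claim is Theorem 1(a) applied to $P_n$.

For the second, consider all unions of terminal nodes of trees with at most $N$ terminal nodes. There are at most $4^N$ tree shapes and $2^N$ choices of terminal nodes. Each split divides $2n$ given points in at most $3dn$ ways. The class therefore has shatter coefficient $\mathsf S(2n)\le(24dn)^N$.

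By the relative deviation inequality [4, Theorem 5.1], with probability at least $1-\delta$, every set $E$ in the class satisfies

$$P(E)-P_n(E)\le\epsilon\sqrt{P(E)},\qquad\epsilon^2=\frac{4\{\log\mathsf S(2n)+\log(4/\delta)\}}n.$$

This implies $P(E)\le2P_n(E)+\epsilon^2$. ∎

### B. Proofs for the example regression functions

Rescale the subnode to $[0,1]$, and suppose the rescaled partial dependence function $F$ is $L$-Lipschitz. At an optimal split with $\Delta>0$, differentiating the stump's squared error in the split point gives $F(x^*)=(m_L+m_R)/2$, as in [9].

Since $|F(x^*)-m_L|\le Lp/2$ and $|F(x^*)-m_R|\le Lq/2$, we get $|m_L-m_R|\le L\min(p,q)\le L\lambda/2$. Hence

$$\lambda^3\ge16\,\Delta_j^*/L^2.\tag{10}$$

This is a Lipschitz version of [10, Theorem 9].

**Proof of Example 1.** After affine changes, the function is $y^M$ on $[c,1]$, with $-1\le c<1$. Let $\omega$ be its oscillation.

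- If $c\ge0$, then $\omega\ge1-c$, and convexity gives $1-m\ge\omega/2$.
- If $c<0$, then $1\le\omega\le2$ and $m\le1/2$.

In both cases we may take $L=2M\omega$, and $F(1)-m\ge\omega/4$. The split with $q=1/(8M)$ has $m_R-m\ge\omega/4-Lq/2=\omega/8$. Therefore

$$\Delta_j^*\ge\frac qp(m_R-m)^2\ge\frac{\omega^2}{512M}.$$

By (10), $\lambda^3\ge1/(128M^3)$, so $\lambda\ge1/(6M)$.

For $x^M$ at the root, $(M+1)^2\Delta=x(1-x^M)^2/(1-x)$. This is at least $M/4$ at $x=M/(M+1)$, and at most $1/(1-x)$ everywhere. Thus $1-x^*\le4/M$ and $\lambda\le16/M$. ∎

**Proof of Example 2.** We may take $F(x)=\sin(\theta+\tau x)$ with $0<\tau\le2\pi M$.

*Case I: $\tau<3\pi$.* The function $h=F-m$ satisfies $|h'''|\le9\pi^2|h'|$. Lemma 3 and the last part of the proof of Theorem 4 bound $\lambda$ below by a universal constant.

*Case II: $\tau\ge3\pi$.* Here $H(x)$ equals $-\cos(\theta+\tau x)/\tau$ plus an affine function. Choose $y\in[0,\pi/\tau]$ with $|\cos(\theta+\tau y)|=1$. Then

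$$|H(y)-2H(y+\pi/\tau)+H(y+2\pi/\tau)|=4/\tau.$$

So $|H(x)|\ge1/\tau$ for some $x\le3\pi/\tau$, and (6) gives $\Delta_j^*\ge1/(3\pi\tau)$. By (10) with $L=\tau$, we obtain $\lambda\ge1/\tau\ge1/(2\pi M)$.

For the upper bound, at the root $\Delta=\sin^4(\pi Mx)/\{\pi^2M^2x(1-x)\}$. The numerator is maximal at $x=1/(2M)$. Every maximizer of $\Delta$ therefore has $x^*(1-x^*)\le1/(2M)$, so $\lambda\le2/M$. ∎
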